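# Deep Hierarchical RL Takes Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep hierarchical MDP has a description whose length is the *sum* of the sizes of its $L$ levels, while its number of states and its horizon are *products*. Hierarchy is known to reduce the statistical cost of the large state space. We ask whether it also reduces computation and the size of a good policy. In the worst case, planning is intractable. We prove that this difficulty is confined to finely tuned instances. Let each level have a constant number $k$ of endstates, and perturb the exit probabilities of an arbitrary instance at scale $\sigma$. Then a policy within $\varepsilon$ of the global optimum in expectation can be computed in time polynomial in the description length, $1/\sigma$ and $1/\varepsilon$. For goal-based tasks with noisily reported endstates, the number of skills needed per level is
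$$\Theta\big((\sqrt L/\sigma\varepsilon)^{(k-2)/2}\big),$$
which is tight in $L$, $\sigma$ and $\varepsilon$ simultaneously. When all transitions are perturbed and unknown, we obtain $\tilde O(\sqrt K)$ regret over $K$ episodes, with regret and planning time both polynomial in the depth.

## 1 Introduction

Hierarchical reinforcement learning (HRL) rests on the hope that a task built from nested modules can be solved with a few reusable skills per module, at a cost that adds over the modules. The paper *Provable Benefits of Deep Hierarchical RL* (henceforth PB) made part of this hope precise. It introduced a hierarchical MDP with $L$ levels and proved a regret bound in which the sizes of the levels enter through a sum.

Two products remain in that result. First, the regret is polynomial in the horizon $H=\prod_\ell H_\ell$, so the bound is vacuous for exponentially many episodes. Second, the algorithm runs dynamic programming over all $\prod_\ell|\mathcal S_\ell|$ joint states and returns a flat policy.

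The second product is present even when the model is known. The right behavior of a module depends on the values of its endstates, and these depend on every level above it. Moreover, an error in a low module is repeated exponentially often and can be amplified on the way up. Even with levels of constant size, approximating the optimal value is NP-hard (Proposition 4.4).

We show that a small random perturbation removes this obstacle. As in PB, the number $k$ of endstates per level is regarded as a constant. An adversary chooses the instance, after which the probabilities of the endstates are perturbed at scale $\sigma$.

- **Planning (Theorem 4.1).** A bottom-up algorithm finds a policy with expected suboptimality $\varepsilon$ in time polynomial in the description length, $1/\sigma$ and $1/\varepsilon$. The comparison is with the best of *all* policies.
- **Number of skills (Theorems 4.1 and 4.2).** For goal-based tasks in the model of PB with noisy endstates, order $(\sqrt L/\sigma\varepsilon)^{(k-2)/2}$ skills per level are sufficient, and on some instances necessary. The horizon and the sizes of the levels do not appear.
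- **Learning (Theorem 4.3).** If all transitions are perturbed and unknown, both regret and planning time are polynomial in the description length.

To our knowledge, no earlier method finds globally near-optimal policies in time polynomial in the depth for an arbitrary constant number of endstates, with or without perturbation.

The perturbation does not make deep levels irrelevant, and it does not stop errors from being amplified. Our proof does not try to limit the growth of the pruning error. It shows that pruning the skills of a level does no more harm than a small change to that level's *parameters*. Such a change barely alters the distribution of the instance, so it barely alters the expected optimal value.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithms and their guarantees. Section 5 outlines the proofs, and Section 6 lists open directions. Complete proofs are in the appendices.

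## 2 Related Work

Planning with a cache of policies for each subproblem goes back to Hauskrecht et al. (1998) and Parr (1998). Marthi et al. (2006) pass exit values from parent to child, and Wen et al. (2020) bound the cost of planning in terms of a set of exit profiles. The error bounds in this line accumulate over visits to subproblems, and a deep hierarchy has exponentially many visits. The closest algorithm to ours is that of Watanabe et al. (2024), who compose approximate Pareto curves from the bottom up. Their bounds are sound, but their algorithm does not guarantee a prescribed global error. With unbounded recursion, even approximation is undecidable (Etessami & Yannakakis, 2015).

Another approach gives each subtask its own objective and competes with policies assembled from the resulting solutions (Dietterich, 2000; Jonsson et al., 2026). That benchmark can be far below the optimum considered here.

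On the statistical side, horizon-free analyses (Zhou & Gu, 2022; Wang et al., 2025) obtain polylogarithmic dependence on $H$ for broad model classes, but they plan in the flat model. Our learner uses posterior sampling (Osband et al., 2013), which Wen et al. (2020) applied to HRL. The contribution of Theorem 4.3 is computational, and we do not optimize its rate.

Smoothed analysis is due to Spielman & Teng (2004). Positive results for discrete problems often isolate an optimum or bound a condition number (Beier & Vöcking, 2006; Loff & Skomra, 2024). For flat MDPs, policy iteration can remain slow after perturbation (Christ & Yannakakis, 2023). Our argument has two other antecedents: comparison with a nearby instance, as in certified algorithms (Makarychev & Makarychev, 2020), and absorbing a shift into a noise distribution, as in Kalai & Vempala (2005). The geometric tools are kernels (Dudley, 1974; Bronshtein & Ivanov, 1975; Agarwal et al., 2004) and barycentric spanners (Awerbuch & Kleinberg, 2008).

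## 3 Preliminaries

We write $\Delta_k$ for the distributions on $[k]$, viewed as row vectors. The integer $k\ge2$ is fixed, and implicit constants may depend on it.

### 3.1 Deep Hierarchical MDP

Level $\ell\in[L]$ of a hierarchical MDP (hMDP) has states $\mathcal S_\ell$, actions $\mathcal A_\ell$ and horizon $H_\ell\ge1$. A *call* of level $\ell$ proceeds as follows.

1. The state $s_1$ is drawn from $P_0^\ell$.
2. For $h=1,\dots,H_\ell$, level $\ell-1$ is called and returns an *endstate* $x_h\in[k]$. The agent then picks $a_h$, receives $r_\ell(s_h,a_h,x_h)\in[0,1]$, and moves to $s_{h+1}\sim P_\ell(\cdot\mid s_h,a_h,x_h)$. Level $0$ returns $1$ at once.
3. The state $s_{H_\ell+1}$ always lies in a given set $\mathcal G_\ell\subseteq\mathcal S_\ell$ of *final states*. The call returns an endstate drawn from $T_\ell(\cdot\mid s_{H_\ell+1})$.

We call the stochastic matrix $T_\ell$ the *exit matrix* and put $n=\max_\ell|\mathcal G_\ell|$. An episode is one call of level $L$, followed by a terminal reward $u(x)\in[0,1]$ for its endstate. Rewards are scaled so that the return is at most $1$, whatever actions and endstates occur. The hMDP is *goal-based* if every $r_\ell$ is zero.

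The dynamics of PB are the case $\mathcal G_\ell=[k]$, $T_\ell=I$. PB allows an arbitrary reward table on the joint state, which cannot even be read in polynomial time. Our form covers rewards that are sums of terms belonging to single levels.

Let $d$ be the number of transition probabilities in all the $P_0^\ell,P_\ell,T_\ell$. The *description length* $D$ is $d+\sum_\ell H_\ell$ plus the bit length of the given rational data. Exit matrices may be real, and an algorithm reads as many of their bits as it needs. The horizon $H=\prod_\ell H_\ell$ satisfies $\log H\le D$. An episode draws from each distribution at most $H$ times and makes at most $3LH$ draws in all.

### 3.2 Smoothed Hierarchical MDP

Let $f$ be the density on $\mathbb R^{k-1}$ of the first $k-1$ coordinates of a random element of $\Delta_k$. Consider the condition
$$\big\|f^{1/q}(\cdot+he_j)-f^{1/q}\big\|_{L^q}\le |h|/\sigma\qquad\text{for all }h\in\mathbb R,\ j<k, \tag{1}$$
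where $0<\sigma\le1$. The element is *$\sigma$-smooth* if (1) holds with $q=1$, and *strongly $\sigma$-smooth* if it holds with $q=2$.

For example, fix any $p\in\Delta_k$ and form $(1-\nu)p+\nu\xi$. If $\xi$ is uniform on $\Delta_k$, the result is $\Omega(\nu)$-smooth. If $\xi$ is Dirichlet$(3,\dots,3)$, whose density has a Lipschitz square root, the result is strongly $\Omega(\nu)$-smooth.

In a *smoothed hMDP*, the rows of $T_1,\dots,T_L$ are independent and $\sigma$-smooth. Their laws and all other data are arbitrary. The rows are drawn once and then stay fixed.

**An Example: Imperfect Reports.** Suppose that driving along one road ends on time, late, or in a breakdown, and that the route planner misreads this outcome with small, randomly chosen probabilities. This perturbs $T_\ell=I$, and $n=k$. One may instead perturb each last-step transition of a level separately. To do so, let the final state record the last triple $(s,a,x)$.

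### 3.3 Deep Hierarchical Reinforcement Learning Objective

Write $V^\pi(M)$ for the expected return of a policy $\pi$ in an hMDP $M$, and $V^*(M)$ for the maximum over all policies. In planning, $M$ is given. In learning, its transitions are unknown, and we measure the regret $R(K)=\sum_{j=1}^K\big(V^*(M)-V^{\pi_j}(M)\big)$.

A *level-$\ell$ skill* is any rule for acting throughout one call of level $\ell$, including its sub-calls. It may randomize and use everything observed since the call began. A policy *uses at most $N$ skills per level* if each level has a library of at most $N$ skills such that:

- the policy belongs to the top library, and
- each library skill hands each of its sub-calls to a member of the library below, selected at call time by any rule.

## 4 Algorithm

### 4.1 Model-Based Planning and Learning Algorithms

The *signature* of a skill is the pair $(p,\rho)$, where $p\in\Delta_k$ is the law of its endstate and $\rho$ is its expected reward. The level above depends on a skill only through its signature.

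Let $B\subseteq\Delta_k\times[0,\infty)$ be compact. A *table over $B$* at level $\ell$ assigns an entry $(p,\rho)\in B$ to each $(h,s)$ and an action to each $(h,s,x)$. To run the table, replace each sub-call by the reward $\rho$ and an endstate drawn from $p$. The *outcome* of the table is the law $y$ of the final state together with the expected total reward. Let $\Phi_\ell(B)$ be the convex hull of all outcomes. We write $(y,\rho)T=(yT,\rho)$.

A linear function $y\cdot w+w_0\rho$ is maximized over $\Phi_\ell(B)$ by backward induction. Set $V_{H_\ell+1}=w$ on $\mathcal G_\ell$ and $0$ elsewhere, and
$$V_h(s)=\max_{(p,\rho)\in B}\Big\{w_0\rho+\sum_xp(x)\max_a\Big[w_0r_\ell(s,a,x)+\sum_{s'}P_\ell(s'\mid s,a,x)V_{h+1}(s')\Big]\Big\}.\tag{2}$$

A finite subset $B$ of a compact set $C$ is a *$\delta$-kernel* of $C$ if, for every linear $f$,
$$\max_Bf\ \ge\ \max_Cf-\delta\big(\max_Cf-\min_Cf\big).$$
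The error is relative to the width of $C$ in each direction. This matters because the sets that arise can be exponentially thin.

---
**Algorithm 1** Planning with Kernels

1. **Input:** an hMDP and parameters $t,\tau\in(0,1/2]$. Set $B_0=\{(e_1,0)\}$.
2. **For** $\ell=1,\dots,L$:
   - Round $T_\ell$ to a dyadic stochastic matrix $\hat T_\ell$, moving each row by at most $\tau$ in $\ell_1$.
   - Compute a $\frac{t}{2n+2}$-kernel of $\Phi_\ell(B_{\ell-1})\hat T_\ell$ whose points come from tables (Lemma A.1).
   - Store these tables as the level-$\ell$ library. An entry from $B_{\ell-1}$ stands for a call to the corresponding stored skill.
   - Obtain $B_\ell$ by rounding the kernel points to $O(\log(1/\tau))$ bits. Move $p$ within $\Delta_k$ by at most $\tau$ in $\ell_1$, and round $\rho$ down by at most $\tau$.
3. **Return** the skill whose point in $B_L$ maximizes $\rho+p\cdot u$.
---

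For learning, call each of $P_0^\ell$, $P_\ell(\cdot\mid s,a,x)$ and $T_\ell(\cdot\mid s)$ a *row*. At level 1, only $x=1$ is included. The parameter $\Lambda$ below describes the perturbation and is defined in Theorem 4.3.

---
**Algorithm 2** Learning

1. **Input:** $K$ and $\Lambda$. Set $n_0=\lceil\Lambda^2d^2\log(2dK)\rceil$. Stop whenever $K$ episodes have been played.
2. Play episodes with uniformly random actions until every row has been drawn from $n_0$ times. For each row $e$, let $\alpha_e$ be the all-ones vector plus the counts of its first $n_0$ outcomes.
3. **For** each remaining episode:
   - Sample a model $\tilde M$ with independent rows from Dirichlet$(\alpha_e)$. Round its non-exit rows to within $1/(3LHK)$ in $\ell_1$.
   - Run Algorithm 1 on it, tuned as in Theorem 4.1(a) with $\sigma=\frac1{2(n_0+k)}$ and $\varepsilon=1/K$.
   - Play the resulting policy and add the observed counts to the $\alpha_e$.
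---

### 4.2 Guarantees

**Theorem 4.1 (planning).** *Let $M$ be a smoothed hMDP, let $\varepsilon\in(0,1)$, and set $\tau=\varepsilon/(16\cdot4^LH^2)$. In each case below, Algorithm 1 always runs in time $D^{O(1)}(2nL/\sigma\varepsilon)^{O(k)}$, and its output $\hat\pi$ satisfies*
$$\mathbf E\big[V^*(M)-V^{\hat\pi}(M)\big]\le\varepsilon .$$

*(a) With $t=\sigma\varepsilon/(16nkL)$, the policy uses $O\big((n^2L/\sigma\varepsilon)^{(k-1)/2}\big)$ skills per level.*

*(b) Suppose that $M$ is goal-based and its exit rows are strongly $\sigma$-smooth. With $t=\sigma\varepsilon/(16nk\sqrt L)$, the policy uses $O\big((n^2\sqrt L/\sigma\varepsilon)^{(k-2)/2}\big)$ skills per level.*

The gap is nonnegative, so running the algorithm with $\varepsilon\delta$ in place of $\varepsilon$ gives an $\varepsilon$-optimal policy with probability at least $1-\delta$. For $n=k$, the bound in (b) cannot be improved, even with unlimited computation.

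**Theorem 4.2 (matching lower bound).** *For each $k\ge3$ there are $c,L_0,\sigma_0>0$ with the following property. Let $L\ge L_0$, $\sigma\le\sigma_0$ and $\varepsilon\le1/8$. There is a goal-based hMDP $M$ with $L$ levels, $n=k$, independent strongly $\sigma$-smooth exit rows, and $\mathrm{poly}(L,1/\sigma,1/\varepsilon)$ states, actions and steps per level, for which the following holds. If a policy $\pi$, chosen with full knowledge of $M$, always uses at most $N$ skills per level and satisfies $\mathbf E[V^*(M)-V^\pi(M)]\le\varepsilon$, then*
$$N\ge c\,\big(\sqrt L/\sigma\varepsilon\big)^{(k-2)/2}.$$

**Theorem 4.3 (learning).** *Let $\mathcal G_\ell=\mathcal S_\ell$ and let the rewards be known. Suppose that all rows are independent, and that each has an unknown density on its simplex whose logarithm is $\Lambda$-Lipschitz in $\ell_1$, where $\Lambda\ge1$. For $K\ge2$, Algorithm 2 satisfies*
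$$\mathbf E\,R(K)\le O\big(d\sqrt{K\log(KH)}\big)+\mathrm{poly}(d,\Lambda)\log^3K .$$
*With Dirichlet sampling as a primitive, it uses $\mathrm{poly}(D,\Lambda,K)$ time before each episode. During an episode it only looks up tables and updates counters.*

Gaussian noise of variance $\sigma^2$ around an arbitrary unknown model, conditioned on the simplex, gives $\Lambda=\sigma^{-2}$. In our normalization, the bound of PB contains a term of order at least $\sqrt{KH}$. Its algorithm plans over the joint state space, although it needs no perturbation.

Finally, the perturbation cannot be dropped.

**Proposition 4.4.** *Consider goal-based hMDPs with $k=3$, $T_\ell=I$, and a constant number of states, actions and steps per level. It is NP-hard to distinguish $V^*\ge2/3$ from $V^*\le1/3$. On the hard instances, this gap survives any change of the exit rows by at most $1/(100LH)$ in $\ell_1$.*

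## 5 Proof Sketch

**Planning.** The convex hull of a kernel contains a copy of the whole set, shrunk by the factor $1-t$ toward a central point. Let $z_\ell$ be the law of the final state at this central point. Up to a factor $1-t$ in the rewards, the shrunken copy is what an *unpruned* level could achieve if its exit matrix were
$$T'_\ell=(1-t)T_\ell+t\,\mathbf 1z_\ell T_\ell,\tag{3}$$
where $\mathbf 1$ is the all-ones column. Hence the output does nearly as well in $M$ as the optimal policy does in the hMDP $M'$ with exit matrices $T'_\ell$. This holds for every instance.

The values $V^*(M')$ and $V^*(M)$ can be far apart. However, $z_\ell$ is determined by the levels below $\ell$. Conditionally on those levels, (3) is a fixed linear map close to the identity, applied to fresh noise. The *laws* of $M$ and $M'$ are therefore close, and so are their expected optimal values. The distances add over the $L$ levels, or add in squares under strong smoothness. The number of calls plays no role.

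**Lower bound.** We build levels that turn any convex set of endstate laws into a ball whose radius is proportional to the mean width of the set. A library of $N$ skills loses a fraction $\Omega(N^{-2/(k-2)})$ of the mean width at each such level. These losses add up linearly in $L$, whereas the perturbations move the logarithm of the radius by only $O(\sigma\sqrt L)$. The upper levels amplify the radius and compare it with a threshold.

**Learning.** A model estimated from adaptively collected data need not be smooth. A posterior sample, however, has the same marginal law as the prior, so Theorem 4.1 applies to it in every episode. The initial phase lets us replace the unknown prior by a Dirichlet prior at the cost of a constant factor.

## 6 Conclusion

With a bounded number of endstates and slightly perturbed dynamics, planning time, policy size and regret are all polynomial in the sum of the sizes of the levels. For goal-based tasks with noisy endstates, we determined the required number of skills up to a constant factor. Two directions remain open.

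**Persistent Low-Level States** We used the fact that every call of a level starts from the same distribution, so that one central point serves all calls. If the low-level state persists between calls, different entries need different central points, and (3) no longer suffices.

**Running Rewards and Weaker Perturbations** With running rewards, our bounds on the number of skills do not match. Our learner also assumes that every row is perturbed, while our planner needs this only for the exit rows.

## References

- P. Agarwal, S. Har-Peled, K. Varadarajan. Approximating extent measures of points. *JACM*, 2004.
- S. Arya, G. da Fonseca, D. Mount. Near-optimal ε-kernel construction and related problems. arXiv:1703.10868, 2017.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
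- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- M. Christ, M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. *STOC*, 2023.
- T. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR*, 2000.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- K. Etessami, M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *JACM*, 2015.
- M. Hauskrecht, N. Meuleau, L. Kaelbling, T. Dean, C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998.
- A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
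- B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
- K. Makarychev, Y. Makarychev. Certified algorithms: worst-case analysis and beyond. *ITCS*, 2020.
- B. Marthi, S. Russell, D. Andre. A compact, hierarchically optimal Q-function decomposition. *UAI*, 2006.
- I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
- R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*, 1998.
- [PB] *Provable Benefits of Deep Hierarchical RL.* Manuscript.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.
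- K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. arXiv:2401.08377, 2024.
- Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. *NeurIPS*, 2020.
- D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

## A Proof of Theorem 4.1

### A.1 Notations for the Proof

Let $\Sigma_\ell(M)$ be the set of signatures of all level-$\ell$ skills. Then $\Sigma_0=B_0$ and
$$\Sigma_\ell(M)=\Phi_\ell(\Sigma_{\ell-1}(M))\,T_\ell.\tag{4}$$
Indeed, mixtures of tables realize the right-hand side. Conversely, given the history, the behavior of any skill during a sub-call is a level-$(\ell-1)$ skill. So (2) bounds every linear function of its signature, which gives the other inclusion. All signatures have $\rho\in[0,1]$.

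Write $(\hat p,\hat\rho)\succeq_\eta(p,\rho)$ if $\|\hat p-p\|_1\le\eta$ and $\hat\rho\ge\rho-\eta$. This relation is preserved by convex combinations and by applying a stochastic matrix. The errors add along a chain of such relations.

Put $\eta_0=0$ and $\eta_\ell=4H_\ell^2\eta_{\ell-1}+2\tau$. By induction, $\eta_\ell\le\tau(\prod_{i\le\ell}4H_i^2-1)$, so $\eta_\ell\le\varepsilon/16$. Put $Z_\ell=\Phi_\ell(B_{\ell-1})$.

We use two published results.

**(F1)** (Awerbuch & Kleinberg, 2008.) Let $X\subset\mathbb R^j$ be compact. In polynomial time, with $\mathrm{poly}(j)$ linear maximizations over $X$, one can find linearly independent $x_1,\dots,x_m\in X$ such that every point of $X$ equals $\sum_i\lambda_ix_i$ with all $|\lambda_i|\le2$. The result is applied inside the span of $X$, which is found by maximizing in directions orthogonal to the points seen so far.

**(F2)** (Agarwal et al., 2004; see also Arya et al., 2017, Theorem 1.1.) For constant $j\ge1$, a finite set of affine dimension at most $j$ has a $\delta$-kernel of size $O(\delta^{-(j-1)/2})$. It can be computed in time polynomial in the number of points and $\delta^{-j}$.

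In our uses of (F1), the probability coordinates of every point sum to one. Hence $\sum_i\lambda_i=1$.

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *Let $\delta=t/(2n+2)$.*

*(a) With $\delta^{-O(k)}$ runs of (2), one can compute a $\delta$-kernel of $Z_\ell\hat T_\ell$ whose points come from tables. Its size is $O(\delta^{-(k-1)/2})$, and $O(\delta^{-(k-2)/2})$ in the goal-based case.*

*(b) There is a point $(z_\ell,\zeta_\ell)\in Z_\ell$, depending only on $Z_\ell$, such that every $\delta$-kernel $B$ of $Z_\ell\hat T_\ell$ satisfies*
$$\operatorname{conv}B\ \supseteq\ \big((1-t)Z_\ell+t(z_\ell,\zeta_\ell)\big)\hat T_\ell .$$

*Proof.* (a) Apply (F1) to $C=Z_\ell\hat T_\ell$, obtaining $x_1,\dots,x_m$ with $m\le k+1$. For each $a$ in a grid of mesh $\delta/(8m)$ in $[0,1]^m$, maximize over $C$ a linear function $f_a$ with $f_a(x_i)=a_i$.

Let $f$ be linear and nonconstant on $C$. After adding a constant and scaling by a positive number, we have $\min_if(x_i)=0$ and $\max_if(x_i)=1$. The width of $f$ on $C$ is then at least $1$. Some grid point has $|f-f_a|\le2m\cdot\delta/(8m)=\delta/4$ on $C$, so the maximizer of $f_a$ is within $\delta/2$ of optimal for $f$.

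The maximizers thus form a $\delta/2$-kernel of $C$. Take a $\delta/2$-kernel of them by (F2). The affine dimension of $C$ is at most $k$, and at most $k-1$ in the goal-based case.

(b) Apply (F1) to $Z_\ell$, obtaining $y_1,\dots,y_m$ with $m\le n+1$. Let $c=(z_\ell,\zeta_\ell)$ be their average. Let $f$ be linear, with maximum $\mu$ on $Z_\ell$. Every $y\in Z_\ell$ satisfies
$$\mu-f(y)=\sum_i\lambda_i(\mu-f(y_i))\le2\sum_i(\mu-f(y_i))\le(2n+2)(\mu-f(c)).$$
Now take $f(y)=g(y\hat T_\ell)$, where $g$ is any linear function. The kernel property gives
$$\max_Bg\ge\mu-\delta(2n+2)(\mu-f(c))=(1-t)\mu+tf(c).$$
The right-hand side is the maximum of $g$ on the shrunken set. Since $g$ is arbitrary, the inclusion follows. $\square$

The next lemma controls numerical rounding.

**Lemma A.2.** *Let a level-$\ell$ table have entries in $\Delta_k\times[0,2]$ and outcome $(y,\rho)$, and let $\lambda\in[0,1]$. Keep its actions, and replace each entry $(p,\rho')$ by one that is $\succeq_\eta(p,\lambda\rho')$. Then the new outcome is $\succeq_{4H_\ell^2\eta}(y,\lambda\rho)$.*

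*Proof.* The two laws of $(s_1,x_1,\dots,s_{H_\ell+1})$ are within $H_\ell\eta$ in $\ell_1$. On each such sequence, the old total reward lies in $[0,3H_\ell]$, and the new one is at least $\lambda$ times the old one minus $H_\ell\eta$. The new expected reward is therefore at least $\lambda\rho-3H_\ell^2\eta-H_\ell\eta$. $\square$

Let $M'$ be $M$ with the exit matrices (3), where $z_\ell$ comes from Lemma A.1(b).

**Lemma A.3.** *For every $M$, we have $V^{\hat\pi}(M)\ge V^*(M')-Lt-\varepsilon/4$. In the goal-based case, the term $Lt$ can be omitted.*

*Proof.* We prove two claims by induction on $\ell$. Both are trivial for $\ell=0$.

*(i) For each $b\in B_\ell$, the signature in $M$ of the stored skill is $\succeq_{\eta_\ell}b$.*

By induction, the rewards in $B_{\ell-1}$ lie in $[0,1+\eta_{\ell-1}]\subseteq[0,2]$. Apply Lemma A.2 with $\lambda=1$, replacing the entries of the stored table by the true signatures. Passing from $T_\ell$ to $\hat T_\ell$ and rounding the kernel point add $\tau$ each.

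*(ii) For each $(p,\rho)\in\Sigma_\ell(M')$, some point of $\operatorname{conv}B_\ell$ is $\succeq_{\eta_\ell}(p,(1-t)^\ell\rho)$.*

By (4), $p=yT_\ell'$ for some $(y,\rho)\in\Phi_\ell(\Sigma_{\ell-1}(M'))$. By (3),
$$p=((1-t)y+tz_\ell)T_\ell .$$
Write $(y,\rho)$ as a mixture of outcomes of tables. Replace their entries using the induction hypothesis, and apply Lemma A.2 with $\lambda=(1-t)^{\ell-1}$. This yields a point $(\hat y,\hat\rho)\in\Phi_\ell(\operatorname{conv}B_{\ell-1})$ with
$$(\hat y,\hat\rho)\succeq_{4H_\ell^2\eta_{\ell-1}}\big(y,(1-t)^{\ell-1}\rho\big).$$
By (2), $\Phi_\ell(\operatorname{conv}B_{\ell-1})=Z_\ell$. By Lemma A.1(b), the hull of the kernel therefore contains
$$\Big(\big((1-t)\hat y+tz_\ell\big)\hat T_\ell,\ (1-t)\hat\rho+t\zeta_\ell\Big).$$
We have $\zeta_\ell\ge0$, and the two roundings add $2\tau$. This proves (ii).

Apply (ii) to an optimal signature $(p^*,\rho^*)$ of $M'$. Some point of $B_L$ has $\rho+p\cdot u$ at least
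$$(1-t)^L\rho^*+p^*\cdot u-2\eta_L\ \ge\ V^*(M')-Lt\rho^*-2\eta_L .$$
By (i), the true value of the returned skill is smaller by at most another $2\eta_L$. Finally, $\rho^*\le1$, and $\rho^*=0$ in the goal-based case. $\square$

**Lemma A.4.** *If the exit rows are independent and satisfy (1), then the total variation distance between the laws of $M$ and $M'$ is at most $L^{1/q}\gamma$, where $\gamma=4nkt/\sigma$.*

*Proof.* We may assume $\gamma\le1$.

*One level.* Fix $z$, and let the level have $n'\le n$ rows. Drop the last column of its exit matrix. The remaining matrix $X$ has a density $f$ supported in the unit cube. The function $g=f^{1/q}$ is a product over rows, so it satisfies the shift bound (1) in every coordinate.

The matrix $\Pi=I-\mathbf 1z$ is a projection with trace $n'-1$. Hence (3) is the map $X\mapsto(I-t\Pi)X=e^{-s\Pi}X$, where $s=-\log(1-t)\le2t$. Put $\kappa=(n'-1)(k-1)$ and
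$$(U_sg)(X)=e^{s\kappa/q}g(e^{s\Pi}X).$$
The operators $U_s$ form a group of isometries of $L^q$, and $(U_sg)^q$ is the density of the transformed matrix. If $g$ is smooth and compactly supported, then
$$\tfrac{d}{ds}U_sg=U_s\big(\kappa g/q+\langle\Pi X,\nabla g\rangle\big).$$
On the unit cube, the entries of $\Pi X$ lie in $[-1,1]$. By (1), each partial derivative of $g$ has $L^q$ norm at most $1/\sigma$. Therefore
$$\|U_sg-g\|_q\le s\big(\kappa+n'(k-1)/\sigma\big)\le\gamma.\tag{5}$$
For general $g$, convolve with a mollifier. This preserves the shift bound, does not increase the norm, and enlarges the support arbitrarily little. Passing to the limit gives (5).

*All levels.* The vector $z_\ell$ is a function of $\hat T_1,\dots,\hat T_{\ell-1}$, and for fixed $z_\ell$ the map (3) is invertible. By induction, $(T'_1,\dots,T'_{\ell-1})$ and $(T_1,\dots,T_{\ell-1})$ determine each other. Conditionally on them, $z_\ell$ is fixed and $T_\ell$ has its original law. So (5) compares the conditional density of $T'_\ell$ with the density of $T_\ell$, for every history.

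For $q=1$, replace the conditional densities one at a time. The joint densities are then within $L\gamma$ in $L^1$.

For $q=2$, each conditional affinity $\int\sqrt{ff'}$ is at least $1-\gamma^2/2$. Integrating from the last level to the first, the joint affinity is at least $(1-\gamma^2/2)^L\ge1-L\gamma^2/2$. The square roots of the joint densities are thus within $\sqrt L\gamma$ in $L^2$. By Cauchy–Schwarz, this bounds the total variation distance. $\square$

*Proof of Theorem 4.1.* Take $q=1$ in case (a) and $q=2$ in case (b). In both cases $L^{1/q}\gamma=\varepsilon/4$. Since $V^*\in[0,1]$, Lemma A.4 gives $\mathbf EV^*(M')\ge\mathbf EV^*(M)-\varepsilon/4$. Lemma A.3 now gives the value bound, because $Lt\le\varepsilon/4$ in case (a). Lemma A.1(a) gives the library sizes.

For the running time, note that $\log(1/\tau)=O(D+\log(1/\varepsilon))$. The points of every $B_\ell$ have this many bits. Outcomes of tables therefore have polynomial bit length at every level. Each run of (2) takes time polynomial in $D$, $|B_{\ell-1}|$ and $\log(1/\delta\varepsilon)$. $\square$

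## B Proof of Theorem 4.2

### B.1 Notations for the Proof

All constants depend only on $k$. We take $\sigma_0$ small and $L_0$ large. Let $\mathcal G_\ell=[k]$ and $T_\ell=(1-\nu)I+\nu\Xi_\ell$, where the rows of the $\Xi_\ell$ are independent Dirichlet$(3,\dots,3)$. Choose $\nu=O(\sigma)$ so that the exit rows are strongly $\sigma$-smooth.

Put $m=k-1\ge2$. Let $v_1,\dots,v_k\in\mathbb R^m$ be the vertices of a regular simplex whose inscribed ball is the unit ball $\mathbb B$. Then $|v_x|=m$. Identify $p\in\Delta_k$ with $\sum_xp(x)v_x$. In these coordinates:

- the probability of outcome $1$ at the point $w$ is $1/k+\langle a,w\rangle$, for a fixed $a\neq0$;
- $T_\ell$ acts as $w\mapsto A_\ell w+o_\ell$, with $\|A_\ell-I\|+|o_\ell|=O(\sigma)$.

For a compact convex set $C$, let $h_C$ be its support function. Let $\omega(C)$ be the average of $h_C$ over the unit sphere, which is half the mean width. It is monotone, homogeneous and translation invariant, and $\operatorname{diam}C=O(\omega(C))$.

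The following lemma is a form of the classical lower bound for approximating a ball by a polytope.

**Lemma B.1.** *Let $\|A-I\|\le1/2$, and let $W\subseteq o+rA\mathbb B$ be the hull of at most $N$ points. Then $\omega(W)\le e^{-\beta}r\,\omega(A\mathbb B)$, where $\beta=c_0N^{-2/(m-1)}$.*

*Proof.* We may take $o=0$, $r=1$ and $W=A\operatorname{conv}\{w_i\}$ with $|w_i|\le1$. The map $\phi\mapsto A^\top\phi/|A^\top\phi|$ is a diffeomorphism of the sphere with bounded distortion. So the directions $\phi$ whose image is within angle $\alpha$ of some nonzero $w_i$ have measure $O(N\alpha^{m-1})$. This is at most $1/2$ when $\alpha$ is a small constant times $N^{-1/(m-1)}$.

For all other directions, $h_W(\phi)\le|A^\top\phi|\cos\alpha$. For every direction, $h_W(\phi)\le h_{A\mathbb B}(\phi)=|A^\top\phi|\in[1/2,3/2]$. Averaging gives a relative loss of $\Omega(\alpha^2)$. $\square$

### B.2 Proof of Theorem 4.2

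Let $J=\lfloor c_1L\rfloor$ for a small constant $c_1$. The parameters $\lambda,\gamma,\theta\in(0,1]$ are fixed below. Let $C_\ell$ be the set of endstate laws of all level-$\ell$ skills. Let $W_\ell$ be the hull of the endstate laws of the library skills of $\pi$.

**Level 1.** There is one step with two actions. They give final-state laws $\lambda e$ and $-\lambda e$, where $e$ is a unit vector. Thus $W_1\subseteq C_1$ and $\omega(C_1)=\lambda\,\omega(A_1[-e,e])$.

**Levels $2,\dots,J+1$.** Each has one step. Its initial state is an orthogonal matrix $Q$, generated by moving a Haar matrix to the nearest point of a $\gamma$-net and multiplying by a random sign. If the sub-call returns $x$, the final state has law $Qv_x/m$. This is a unit vector, so it is a valid distribution.

The agent sees $Q$ before the sub-call. If the law of the sub-call can be chosen from a convex set $C$, the achievable final-state laws form a convex set $\mathcal D(C)$ with support function $\frac1m\mathbf E\,h_C(Q^\top\phi)$. Since $\mathbf EQ=0$, we may translate $C$ to contain $0$. Then $h_C$ is $\operatorname{diam}(C)$-Lipschitz, and comparison with a Haar matrix gives, for small $\gamma$,
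$$e^{-C_0\gamma}\,\frac{\omega(C)}m\,\mathbb B\ \subseteq\ \mathcal D(C)\ \subseteq\ e^{C_0\gamma}\,\frac{\omega(C)}m\,\mathbb B,\tag{6}$$
where $C_0\ge1$ is a constant. We have $C_\ell=A_\ell\mathcal D(C_{\ell-1})+o_\ell$ and $W_\ell\subseteq A_\ell\mathcal D(W_{\ell-1})+o_\ell$. By (6) and Lemma B.1,
$$\omega(C_\ell)\ge e^{-C_0\gamma}\,\frac{\omega(A_\ell\mathbb B)}m\,\omega(C_{\ell-1}),\qquad\omega(W_\ell)\le e^{C_0\gamma-\beta}\,\frac{\omega(A_\ell\mathbb B)}m\,\omega(W_{\ell-1}).$$
Use these inequalities for $2\le\ell\le J$, and use (6) once more at level $J+1$. Put
$$\bar p_{J+1}=\tfrac1k+\langle a,o_{J+1}\rangle,\qquad w_0=\omega(C_1)\,m^{-J}\,|A_{J+1}^\top a|\prod_{\ell=2}^J\omega(A_\ell\mathbb B).$$
At level $J+1$, the probability of endstate $1$ then satisfies
$$\begin{aligned}&\text{every value within }w_0e^{-C_0\gamma J}\text{ of }\bar p_{J+1}\text{ is achievable;}\\&\text{every library skill is within }w_0e^{C_0\gamma J-(J-1)\beta}\text{ of }\bar p_{J+1}.\end{aligned}\tag{7}$$

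**Levels $J+2,\dots,L-1$.** Each makes $2b$ sub-calls. Let $X$ and $Y$ count endstate $1$ among the first $b$ and the last $b$. The final state is $1$ if $X>Y$ and $2$ if $X<Y$, with ties broken by a fair coin.

Suppose the probability of endstate $1$ in each sub-call can be chosen adaptively from $[p-w,p+w]$. By monotonicity and symmetry, the probability of final state $1$ ranges exactly over $[\frac12-\psi,\frac12+\psi]$, where
$$\psi(p,w)=\tfrac12\,\mathbf E\operatorname{sign}\big(\mathrm{Bin}(b,p+w)-\mathrm{Bin}(b,p-w)\big).$$
This is a polynomial, and it is odd in $w$. Its derivative at $w=0$ is
$$g(p)=\frac{\mathbf E|X-Y|}{2p(1-p)},\qquad X,Y\text{ independent }\mathrm{Bin}(b,p).$$
Fix a constant $b$ such that $g\ge4$ on $[\frac1{2k},\frac34]$. On this interval, $\psi(p,w)=g(p)\,w\,(1+O(w^2))$.

The exit matrix moves the center to $\bar p_\ell=\frac12(T_\ell(1|1)+T_\ell(1|2))$. It multiplies the half-width by $T_\ell(1|1)-T_\ell(1|2)=1-O(\sigma)$. All centers lie in $[\frac1{2k},\frac34]$. The total linear gain is
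$$\Gamma=\prod_{\ell=J+2}^{L-1}g(\bar p_{\ell-1})\big(T_\ell(1|1)-T_\ell(1|2)\big),$$
and each factor is at least $2$.

Let $\theta$ be small, and enter these levels with half-width $\theta'/\Gamma$, where $\theta'\le\theta$. The linear prediction at level $\ell$ is at most $\theta2^{-(L-1-\ell)}$. By induction, the true half-width stays below twice the prediction, and the correction factors multiply to $1+O(\theta^2)$. Thus
$$\text{half-width }\theta'/\Gamma\text{ at level }J+1\text{ becomes }\theta'(1+O(\theta^2))\text{ at level }L-1.\tag{8}$$

**Choice of parameters.** The variable $S=\log(w_0\Gamma/\lambda)$ does not depend on $\lambda$, $\gamma$ or $\theta$. It is a sum of independent terms, one for each of $T_1,\dots,T_{L-1}$, and each term ranges over an interval of length $O(\sigma)$. Its standard deviation is therefore at most $s=C'\sigma\sqrt L$, for a constant $C'$. Also $w_0/\lambda=\Omega((2m)^{-J})$ and $\Gamma\ge2^{L-J-2}$. So $S\ge0$ always, provided $c_1$ is small.

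By Chebyshev's inequality, $S$ lies in an interval of length $4s$ with probability at least $3/4$. Split this interval into $\lfloor1/(8\varepsilon)\rfloor$ equal parts, and put $\Delta=64s\varepsilon$. There is then a number $x_0\ge0$ such that the event
$$\mathcal E=\{x_0\le S\le x_0+\Delta\}$$
has probability at least $6\varepsilon$. For a small constant $c_2$, set
$$\Delta'=\min(\Delta,1),\qquad\theta=c_2\Delta',\qquad\gamma=\frac{\Delta'}{C_0L},\qquad\lambda=\theta e^{\Delta'-x_0}\le1 .$$
None of these numbers depends on the realized perturbation.

**Level $L$.** It makes $2b'$ sub-calls, where $b'=\lceil80/(\theta\Delta')^2\rceil$, and counts $X$ and $Y$ as above. Its final state is $1$ if $X-Y\ge2b'\theta(1-\Delta'/4)$, and $2$ otherwise. The terminal reward is the indicator of endstate $1$.

The net has $O(\gamma^{-m^2})$ points and $\Delta'=\Omega(\sigma\varepsilon)$. All levels therefore have polynomial size.

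**The gap.** Suppose that $(J-1)\beta\ge4\Delta$. On $\mathcal E$ we have $\theta e^{\Delta'}\le w_0\Gamma\le\theta e^{\Delta'+\Delta}$. By (7), half-width $\theta/\Gamma$ is achievable at level $J+1$, while the library is confined to half-width $\theta e^{-\Delta'}/\Gamma$.

Apply (8) and use $e^{-\Delta'}\le1-\Delta'/2$. For small $c_2$, half-width $\theta(1-\Delta'/8)$ is achievable at level $L-1$, while the library is confined to half-width $\theta(1-3\Delta'/8)$.

For either interval, the probability of final state $1$ at level $L$ is largest when the first $b'$ calls use the upper endpoint and the rest use the lower endpoint. Then $X-Y$ has variance at most $b'/2$. Its mean is $b'\theta\Delta'/4$ above the threshold in the first case, and the same amount below it in the second. Chebyshev's inequality gives, on $\mathcal E$,
$$V^*\ge0.9-\nu,\qquad V^\pi\le0.1+\nu .$$
The expected gap is thus at least $\frac12\cdot6\varepsilon>\varepsilon$, a contradiction.

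Hence $(J-1)c_0N^{-2/(m-1)}<4\Delta=O(\sigma\varepsilon\sqrt L)$. Since $J-1=\Omega(L)$ and $m-1=k-2$, the theorem follows. $\square$

## C Proof of Theorem 4.3

For a row $e$, let $d_e$ be its number of outcomes and let $|\alpha_e|$ be the sum of the entries of $\alpha_e$. Let $\mu_\alpha$ be the product of the laws Dirichlet$(\alpha_e)$. Let $F(M,\alpha)\in[0,K]$ be the expected regret of $K$ episodes of step 3 of Algorithm 2, run on $M$ and started from $\alpha$.

**Lemma C.1.** *For every $\alpha$ that step 2 can produce,*
$$\mathbf E_{M\sim\mu_\alpha}F(M,\alpha)\le3+2d\sqrt{K\log_2(1+KH)} .$$

*Proof.* Let $M\sim\mu_\alpha$. Given the history, $M$ and the $j$th sample $\tilde M_j$, before rounding, are independent draws from the current product Dirichlet law. In particular, $\tilde M_j$ has marginal law $\mu_\alpha$.

*Planning error.* Let $f_a$ be a Dirichlet density on $\Delta_k$ with all $a_i>1$. Differentiation gives $\partial_if_a=(|a|-1)(f_{a-e_i}-f_{a-e_k})$, which has $L^1$ norm at most $2|a|$. The law is thus $\frac1{2|a|}$-smooth. By a limit, this also holds when all $a_i\ge1$.

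Under $\mu_\alpha$, the exit rows have $|a|=n_0+k$, and $\pi_j$ is a function of $\tilde M_j$ alone. Theorem 4.1(a) therefore applies, conditionally on the non-exit rows. Rounding those rows changes the value of every policy by at most $1/K$. Hence
$$\mathbf EV^*(M)=\mathbf EV^*(\tilde M_j)\le\mathbf EV^{\pi_j}(\tilde M_j)+3/K.\tag{9}$$

*Estimation error.* Fix the history, $M$ and $\tilde M_j$. Let $\kappa_e$ be the KL divergence from row $e$ of $M$ to row $e$ of $\tilde M_j$, and let $n_e$ count the draws from $e$ in episode $j$. Put $y=\mathbf E\min(1,\sum_en_e\kappa_e)$, with the episode run in $M$.

Stop the episode just before the first draw that would take the running sum of the $\kappa_e$ above $1$. By the chain rule, the stopped laws under $M$ and $\tilde M_j$ have KL divergence at most $y$. Under $M$, early stopping has probability at most $y$. By Pinsker's inequality, the full laws have total variation distance at most $\sqrt{y/2}+y$. Therefore
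$$V^{\pi_j}(\tilde M_j)-V^{\pi_j}(M)\le2\sqrt y.$$

Let $\alpha^j$ be the current parameter. Put $U_j=\sum_e|\alpha_e^j|\kappa_e$ and $\chi_j=\min(1,\max_en_e/|\alpha_e^j|)$. Then
$$\min\Big(1,\sum_en_e\kappa_e\Big)\le(1+U_j)\chi_j .$$
For independent $p,\tilde p\sim$ Dirichlet$(a)$ on $d_e$ outcomes, the recurrence for the digamma function gives
$$\mathbf E\,\mathrm{KL}(p\|\tilde p)=\sum_i\frac{a_i}{|a|}\Big(\frac1{a_i}-\frac1{|a|}\Big)=\frac{d_e-1}{|a|}.$$
Thus $\mathbf E(1+U_j)\le d$. By Cauchy–Schwarz, the expected estimation error in episode $j$ is at most $2\sqrt{d\,\mathbf E\chi_j}$.

Since $\min(1,x)\le\log_2(1+x)$,
$$\sum_j\chi_j\le\sum_e\sum_j\log_2\frac{|\alpha_e^{j+1}|}{|\alpha_e^j|}\le d\log_2(1+KH).$$
Sum over $j$, apply Cauchy–Schwarz again, and add (9). $\square$

*Proof of Theorem 4.3.* We bound the regret of the two phases separately.

**Step 3.** Draw the first $n_0$ outcomes of every row in advance, so that $\alpha$ is defined even if step 2 does not finish. The expected regret of step 3 is at most $\mathbf EF(M,\alpha)$.

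Let $f_e$ be the true density of row $e$. Given $\alpha$, the density of $M=(p_e)_e$ with respect to $\mu_\alpha$ is
$$\prod_e\frac{f_e(p_e)}{\mathbf E f_e(p'_e)}\ \le\ \exp\Big(\Lambda\sum_e\mathbf E\|p_e-p_e'\|_1\Big).\tag{10}$$
Here the expectations are over $p'_e\sim$ Dirichlet$(\alpha_e)$, and the inequality is Jensen's.

By Hoeffding's inequality, with probability at least $1-1/K$, all $d$ empirical frequencies are within $\sqrt{\log(2dK)/(2n_0)}$ of the true probabilities. Each Dirichlet mean is within $d/n_0$ of the empirical frequency, and each Dirichlet coordinate has standard deviation at most $1/(2\sqrt{n_0})$. On this event, the exponent in (10) is at most $2^{-1/2}+1+\frac12<3$. Since $0\le F\le K$, Lemma C.1 gives
$$\mathbf EF(M,\alpha)\le1+e^3\Big(3+2d\sqrt{K\log_2(1+KH)}\Big).$$

**Step 2.** Let $m_\ell$ be the smallest entry of $P_0^\ell$ and $P_\ell$. Let $m_\ell'$ be the smallest entry of $T_{\ell-1}$, with $m'_1=1$. These two variables are independent.

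Consider the first call of level $\ell$ in an episode with random actions. Its first step uses any given transition row with probability at least $m_\ell m'_\ell/d$. It uses any given exit row with probability at least $m_\ell$. So, given $M$, the expected number of episodes needed for one row of level $\ell$ is at most $n_0d/(m_\ell m_\ell')$. Step 2 lasts at most $K$ episodes, so its expected regret is at most
$$n_0d^2\max_\ell\Big[\mathbf E\min(K,1/m_\ell)\cdot\mathbf E\min(K,1/m_\ell')\Big].\tag{11}$$

For $x\in(0,1)$, the map $p\mapsto(1-x)p+xe_i$ sends a simplex onto its subset $\{p_i\ge x\}$. It has Jacobian $(1-x)^{d_e-1}$ and moves points by at most $2x$ in $\ell_1$. Hence
$$\Pr(p_i\ge x)\ge(1-x)^{d_e-1}e^{-2\Lambda x}\ge1-(d+2\Lambda)x.$$
A union bound over the entries, followed by integration, shows that each expectation in (11) is at most $1+d(d+2\Lambda)\log K$. Thus (11) is at most $\mathrm{poly}(d,\Lambda)\log^3K$.

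The running time follows from Theorem 4.1(a). $\square$

## D Proof of Proposition 4.4

We reduce from Partition. Let $a_1,\dots,a_J$ be positive integers with sum $A$. Use the coordinates of Appendix B with $m=2$, and write $\mathrm{Rot}(\phi)$ for rotation by the angle $\phi$.

Level 1 returns the law $e$, a unit vector. For $i\in[J]$, level $i+1$ has two steps. In the first, the sub-call is ignored and the agent chooses a sign. In the second, the endstate $x$ is mapped to the law $\mathrm{Rot}(\pm a_i/A)v_x/2$. The achievable laws at level $J+1$ form the convex hull of the points
$$2^{-J}\,\mathrm{Rot}\Big(\sum_i\pm a_i/A\Big)e .$$
Their largest inner product with $e$ is $2^{-J}$ if a partition exists. Otherwise it is at most $2^{-J}\cos(1/A)\le2^{-J}(1-\frac1{4A^2})$.

The next level makes one call. On endstate $x$, it returns $1$ with probability
$$\tfrac12+\tfrac18\Big(\langle e,v_x\rangle-2^{-J}\big(1-\tfrac1{8A^2}\big)\Big),$$
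and otherwise returns $2$. Write the largest achievable probability of returning $1$ as $\frac12+\xi$. Then $\xi\ge2^{-J}/(64A^2)$ if a partition exists, and $\xi\le-2^{-J}/(64A^2)$ otherwise.

Following von Neumann (1956), add levels that return the majority of three calls. Each maps $\xi$ to $\frac32\xi-2\xi^3$. This map is increasing on $[-\frac12,\frac12]$, and it multiplies $|\xi|$ by at least $1.18$ while $|\xi|\le0.4$. After $O(J+\log A)$ such levels, with terminal reward $1$ for endstate $1$, the optimal value is at least $0.9$ or at most $0.1$, respectively.

An episode makes at most $3LH$ draws. Rounding all rows to rationals within $1/(100LH)$ needs polynomially many bits and changes $V^*$ by at most $0.03$. The stated change of the exit rows costs at most another $0.03$. $\square$
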